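# Category Tree Construction with Size-Independent Guarantees Relative to Nameable Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Optimal Category Tree problem asks for a hierarchy whose categories resemble given weighted item sets. It is hard to approximate within polynomial factors, yet heuristics score well on real inputs. We ask whether the existence of a good tree is enough to find a reasonable one, regardless of the input size.

We give a positive answer under two conditions. The benchmark tree takes its categories from an explicit vocabulary, and the output is scored by the plain Jaccard index, without a threshold. If a benchmark tree covers an *s*-fraction of the weight at Jaccard threshold δ, we construct a tree of expected normalized score at least δ⁵s², in time polynomial in the input and the vocabulary. The bound does not depend on the number of items, sets or names, or on the depth and degree of the tree. For the Exact variant, no vocabulary is needed and nothing is lost: a deterministic polynomial-time algorithm attains a Jaccard score at least equal to the Exact optimum. We also show that, unless P = NP, no guarantee of this kind for all *s* can preserve perfect recall. The case of unrestricted benchmark trees with δ < 1 remains open.

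## 1 INTRODUCTION

An online store can identify many item sets that deserve a category, such as the result sets of popular queries. Since each item is normally confined to one branch, most of these sets cannot appear in the same tree. Avron et al. [2] formalized this setting as the *Optimal Category Tree* problem (OCT), in which one seeks a tree that contains a similar category for as much of the input weight as possible.

Theory and practice disagree on this problem. All of its main variants are NP-hard to approximate within factors polynomial in the number of sets [8, 9]. Nevertheless, in the experiments of [2], the best heuristic always collected at least half of the total weight. Real inputs therefore have a large optimum, which suggests the following question.

> *If some tree serves a constant fraction of the weight, can we efficiently find a tree of constant score, however large the input is?*

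The next example shows the concession on which our answer relies.

**Example 1.1.** Suppose that "Nike shirts" and "red shirts" contain 100 items each and share one item. No tree contains both sets, so an algorithm that selects whole sets must drop one of them. By removing the shared item from one set, we can keep both. The difficulty is to repeat this throughout a deep tree. Each category inherits the removals made at all its ancestors, and a small loss per level could leave the lower categories empty.

We show that these losses need not accumulate. We compare against *named trees*, whose categories come from a given vocabulary. The vocabulary may consist of the input sets, of all conjunctions of a few attribute values, or of the categories of previously built trees. This benchmark is motivated by the requirement in [2] that categories admit short labels. With the total weight normalized to 1, our results are as follows.

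- **Exact variant (Theorem 3.1).** For every input, we construct in deterministic polynomial time a tree whose Jaccard score is at least the optimum of the Exact variant. That optimum is itself hard to approximate within a near-linear factor.
- **Inexact matches (Theorem 3.2).** If a named tree covers weight *s* at Jaccard threshold δ, we obtain expected Jaccard score δ⁵s². If it does so in the Perfect-Recall variant, we obtain δs². If it has Jaccard score *s*, we obtain s⁵/4. Theorem 3.5 extends the first bound to benchmark trees that list a small share of the items in several branches.
- **Recall must be relaxed (Theorem 2.1).** Even when a quarter of the weight can be covered exactly, it is NP-hard to cover any constant fraction with perfect recall and constant precision.

To our knowledge, these are the first worst-case guarantees for OCT that depend only on the quality of the benchmark. The main tool is a rounding procedure for fractional trees (Lemma 3.3). If the fractional tree keeps two items together with probability *p*, then the rounded tree does so with probability at least p², at any depth.

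Two limitations should be stated plainly. First, our categories are subsets of vocabulary sets, so they need not reach the threshold δ that the benchmark reaches. Second, for δ < 1 we do not compete with trees whose categories are arbitrary sets. We thus answer the question above for the Exact variant and for named trees, but not in full generality.

## 2 MODEL

We recall the model of [2], define the benchmark, and show which relaxation is unavoidable.

### 2.1 Formal Setting

**Input.** We are given a universe U of m ≥ 2 items and a family Q of n nonempty subsets of U. Each q ∈ Q has a weight W(q) ≥ 0, and the weights sum to 1.

**Solution space.** A *category tree* is a rooted tree whose nodes, the *categories*, are subsets of U. The root is U, each category is contained in its parent, and siblings are disjoint.

### 2.2 Similarity Functions

For an input set q and a category C, the *Jaccard index* and the *recall* are

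$$J(q,C)=\frac{|q\cap C|}{|q\cup C|},\qquad r(q,C)=\frac{|q\cap C|}{|q|}.$$

We write J(q,T) for the maximum of J(q,C) over the categories C of T. The *Jaccard score* of T is

$$J(T)=\sum_{q\in Q}W(q)\,J(q,T).$$

In the binary variants, the score is the total weight of the covered sets. For a threshold δ ∈ (0,1], a category C *covers* q

- in the *threshold Jaccard* variant, if J(q,C) ≥ δ;
- in the *Perfect-Recall* variant, if q ⊆ C and |q| ≥ δ|C|;
- in the *Exact* variant, if C = q.

The F₁ score equals 2J/(1+J). Hence every lower bound on the Jaccard score also bounds the F₁ score, and an F₁ threshold δ is the Jaccard threshold δ/(2−δ).

### 2.3 Vocabularies

A *vocabulary* 𝒱 is an explicitly listed family of nonempty subsets of U, called *names*. We always include U and all singletons in 𝒱. Names may intersect arbitrarily, and an input set may resemble many of them.

A category tree is *named* if all its categories belong to 𝒱. Without lowering any score, we may assume that a named tree has distinct categories and that its leaves are exactly the singletons. The children of every internal category then partition it.

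### 2.4 Hardness Bounds

The threshold Jaccard and Perfect-Recall variants are hard to approximate within roughly √n and n, respectively [8]. The following statement shows that a large optimum does not help as long as recall must be perfect.

**Theorem 2.1.** *For all fixed δ, η ∈ (0, 1/4), it is NP-hard to distinguish inputs whose Exact optimum is at least 1/4 from inputs whose Perfect-Recall optimum at threshold δ is at most η.*

*Proof.* We use the following consequence of the 2-to-2 Games Theorem [11, 12]. For every fixed ε > 0, given a graph with vertex weights summing to 1, it is NP-hard to distinguish whether the heaviest independent set has weight at least 1 − 1/√2 − ε or at most ε.

Let Δ ≥ 1 be the maximum degree of the graph. For each vertex v, create a set q_v with the weight of v. It contains one item for each edge incident to v, and is padded with private items to size 2Δ. An independent set gives pairwise disjoint sets, all of which can be covered exactly.

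Conversely, suppose that a tree covers the sets q_v, v ∈ S, by categories C_v ⊇ q_v of size at most 2Δ/δ. The maximal categories among these are disjoint. Group the vertices of S according to the maximal category that contains q_v. Adjacent vertices share an item, so they lie in the same group. Each q_v has at least Δ private items, so a group has at most 2/δ vertices. Taking the heaviest vertex of each group gives an independent set whose weight is at least δ/2 times that of S. The theorem follows with ε = δη/2, which is less than 1/32. ∎

The tree in the first case is named for the vocabulary generated by Q. The hardness therefore persists for our benchmark.

## 3 LP-BASED ALGORITHM

We first compute a fractional named tree and then round it. We begin with the Exact variant, continue with inexact matches, and finally allow overlaps in the benchmark.

**Fractional trees.** A *fractional tree* has a variable x(F) ≥ 0 for every name F, and a variable x(F,G) ≥ 0 for every pair of names G ⊊ F. The constraints are

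$$x(U)=1,\qquad x(G)=\sum_{F\supsetneq G}x(F,G)\quad\text{for }G\neq U, \tag{1}$$

$$\sum_{G:\ i\in G\subsetneq F}x(F,G)=x(F)\quad\text{for }|F|\ge 2\text{ and }i\in F. \tag{2}$$

Every named tree gives a solution, in which x indicates its categories and its parent–child pairs. For a fixed item i, the variables of the names containing i form a unit flow from U whose only sink is {i}. In particular, x({i}) = 1.

### 3.1 Exact Variant

We prove a statement that applies whenever each input set comes with one designated name.

**Theorem 3.1.** *Suppose that each q ∈ Q is given a name ν(q) ∈ 𝒱. In deterministic time polynomial in the input and the vocabulary, one can construct a category tree T such that, for every named tree T\*,*

$$J(T)\ \ge \sum_{q:\ \nu(q)\in T^*}W(q)\,J(q,\nu(q)).$$

*In particular, for every OCT input one can construct in polynomial time a tree whose Jaccard score is at least the Exact optimum.*

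> **Algorithm 1: Parent sampling**
> 1. Find a fractional tree x maximizing Σ_q W(q) · J(q,ν(q)) · x(ν(q)).
> 2. For each name G ≠ U with x(G) > 0, independently choose a parent F with probability x(F,G)/x(G).
> 3. For each name F with x(F) > 0, create the category C(F) consisting of the items i whose chain of parents, starting at {i}, visits F.

*Proof.* By (2), a chosen parent F has x(F) > 0. Parents are strict supersets, so the choices form a tree rooted at U. The sets C(F) therefore form a category tree, and C(F) ⊆ F. Put C(F) = ∅ when x(F) = 0.

We claim that Pr[i ∈ C(F)] = x(F) whenever i ∈ F. This holds for F = {i}. For a larger name F, a chain that visits F enters it from exactly one name G with i ∈ G ⊊ F. The event that the chain visits G depends only on the choices made by strict subsets of G. By induction on |F| and by (2),

$$\Pr[i\in C(F)]=\sum_{G:\ i\in G\subsetneq F,\ x(G)>0}\Pr[i\in C(G)]\cdot\frac{x(F,G)}{x(G)}=x(F). \tag{3}$$

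Since C(F) ⊆ F, we have

$$J(T)\ \ge\ \Phi:=\sum_q W(q)\,\frac{|q\cap C(\nu(q))|}{|q\cup\nu(q)|}.$$

By (3), E[Φ] equals the value of the linear program. This is at least the value of the solution given by T\*.

After some parent choices are fixed, the conditional expectation of Φ is computed by the recursion in (3), with transition probabilities 0 and 1 for the fixed choices. We can thus fix the parents one at a time without decreasing it, which makes the algorithm deterministic.

For the last assertion, let 𝒱 consist of Q, U and the singletons, and let ν(q) = q. The sets covered exactly by any tree, together with U and the singletons, form a named tree. ∎

### 3.2 Threshold and Perfect-Recall Variants

When δ < 1, we do not know which name should serve q. The linear program may spread its mass over many similar names. Algorithm 1 would then scatter the items of q over many categories, of which only the best counts. We need a rounding that keeps items together.

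**Theorem 3.2.** *Given an input, a vocabulary and, in (a) and (b), the threshold δ, a randomized algorithm constructs in polynomial time a category tree T with the following guarantees.*

*(a) If a named tree covers weight s in the threshold Jaccard variant, then E[J(T)] ≥ δ⁵s².*

*(b) If a named tree covers weight s in the Perfect-Recall variant, then E[J(T)] ≥ δs².*

*(c) If a named tree has Jaccard score s, then E[J(T)] ≥ s⁵/4.*

We describe the objective and the rounding, and then analyze them.

**The objective.** Fix a parameter θ ∈ (0,1]. Call a name F *small for q* if |q ∪ F| ≤ |q|/θ. Every name contained in a small name is small, and so is {i} for every i ∈ q.

For a small name G ≠ U, define its *entry mass* by

$$e_q(G)=\sum_{F\supsetneq G,\ F\text{ not small for }q}x(F,G).$$

If U is small, let e_q(U) = 1. In a named tree, e_q indicates the topmost small categories. Now define the linear function

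$$V_q(x)=\sum_{G\text{ small for }q}e_q(G)\,r(q,G)^2 .$$

For a named tree, V_q is the probability that two independent uniform items of q lie in a common small category.

**The rounding.** Let F be a name with |F| ≥ 2 and x(F) > 0. Each G with x(F,G) > 0 defines an *option* o at F. The option has *head* G(o) = G, *mass* x(o) = x(F,G) and *rate* ρ(o) = x(o)/x(F), and it *admits* the items of G. By (2),

$$\sum_{o\text{ at }F\text{ admitting }i}\rho(o)=1\qquad\text{for every }i\in F. \tag{4}$$

The tree is built from the top down. Each category carries a name that contains it, and several categories may carry the same name.

> **Algorithm 2: First-match splitting**
> 1. Find a fractional tree x maximizing Σ_q W(q) V_q(x).
> 2. Create the root U with name U.
> 3. Process each category C whose name F is not a singleton:
>    - Draw a fresh exponential clock of rate ρ(o) for each option o at F.
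>    - Assign each item of C to the earliest option that admits it.
>    - For each option o that received items, make these items a child of C with name G(o).

Only the order of the clocks matters. It can be generated by sampling the options without replacement, in proportion to their rates. Names shrink strictly along each branch and siblings are disjoint, so the output is a category tree with at most m² nodes.

**Keeping pairs together.** Fix q and two items i, j ∈ q, possibly equal. For each name F that contains both items and has x(F) > 0, define

$$p_{ij}(F)=\begin{cases}1&\text{if }F\text{ is small for }q,\\[2pt] \displaystyle\sum_{o\text{ at }F\text{ admitting }i\text{ and }j}\rho(o)\,p_{ij}(G(o))&\text{otherwise.}\end{cases}$$

By (4) and induction, p_ij(F) ∈ [0,1]. It is the probability that the fractional tree assigns to i and j reaching a small name together. The rounding can fall short of the fractional tree at every level, because an option that admits only one of the two items may come first. The next lemma bounds the total shortfall.

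**Lemma 3.3.** *With probability at least p_ij(U)², the items i and j lie in a common category whose name is small for q.*

*Proof.* Suppose that i and j lie in a category with name F. Let u(F) be the probability that they lie together in this category or a descendant of it whose name is small. The clocks are fresh and the choice of an item does not depend on the other items, so u(F) depends only on F. We prove u(F) ≥ p_ij(F)² by induction on |F|.

If F is small, both sides equal 1. Otherwise, let O be the set of options at F that admit both items, and let a be their total rate. If a = 0, then p_ij(F) = 0 and there is nothing to prove.

By (4), the options that admit at least one of the two items have total rate 2 − a. Both items take o ∈ O exactly when o is the earliest of these options, which has probability ρ(o)/(2 − a). The induction hypothesis and the Cauchy–Schwarz inequality give

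$$u(F)=\frac{\sum_{o\in O}\rho(o)\,u(G(o))}{2-a}\ \ge\ \frac{\sum_{o\in O}\rho(o)\,p_{ij}(G(o))^2}{2-a}\ \ge\ \frac{p_{ij}(F)^2}{a(2-a)}\ \ge\ p_{ij}(F)^2 .$$

The last step uses a(2 − a) ≤ 1. ∎

The exponent 2 is the best possible for this rounding. Take a chain of names U = F₀ ⊋ F₁ ⊋ … ⊋ F_L = q with |q| ≥ 2, and let θ = 1. At F_t, give F_{t+1} the rate a = p^{1/L}, and use singletons to complete (4). For distinct i, j ∈ q we have p_ij(U) = p. The two items reach F_L together with probability (a/(2 − a))^L, which tends to p² as L grows.

**From pairs to categories.** Let P_q be the average of p_ij(U) over all ordered pairs (i,j) ∈ q × q.

**Lemma 3.4.** *For every q ∈ Q, E[J(q,T)] ≥ θP_q².*

*Proof.* Let C₁, …, C_k be the topmost categories whose names are small for q. They are disjoint. They contain all of q, because each i ∈ q ends in a category with the small name {i}. Hence the recalls r_t = r(q,C_t) sum to 1.

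Each C_t is contained in its name, so |q ∪ C_t| ≤ |q|/θ. It follows that

$$J(q,T)\ \ge\ \theta\max_t r_t\ \ge\ \theta\sum_t r_t^2 .$$

The last sum is the fraction of pairs (i,j) ∈ q × q that lie in a common category with a small name. By Lemma 3.3, its expectation is at least the average of p_ij(U)². By convexity, this is at least P_q². ∎

*Proof of Theorem 3.2.* We first show that P_q = V_q(x). A *path* is a sequence of options starting at U, each taken at the head of the previous one. Its weight is the product of their rates. By (1) and induction from the root, the paths ending at a name F have total weight x(F).

Unrolling the definition, p_ij(U) is the total weight of the paths that end at their first small name and whose options all admit i and j. Names shrink along a path. Thus a path admits i and j throughout exactly when its last name contains both. Moreover, a path ending at a name that is not small visits no small name. Therefore

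$$p_{ij}(U)=\sum_{G\text{ small for }q,\ i,j\in G}e_q(G). \tag{5}$$

Averaging over (i,j) ∈ q × q gives P_q = V_q(x).

Let LP(θ) denote the optimal value in step 1 of Algorithm 2. By Lemma 3.4 and convexity,

$$E[J(T)]\ \ge\ \theta\sum_q W(q)P_q^2\ \ge\ \theta\cdot \mathrm{LP}(\theta)^2. \tag{6}$$

It remains to bound LP(θ). Let x\* be the solution given by a named tree T\*. If C ∈ T\* is small for q, then its topmost small ancestor contains it, so V_q(x\*) ≥ r(q,C)². Also, if J(q,C) ≥ θ, then |q ∪ C| ≤ |q ∩ C|/θ ≤ |q|/θ, so C is small. Finally, r(q,C) ≥ J(q,C) always holds.

(a) Take θ = δ. Each covered set has V_q(x\*) ≥ δ². Hence LP(δ) ≥ δ²s, and (6) gives δ⁵s².

(b) Take θ = δ. A covering category is small and has recall 1. Hence LP(δ) ≥ s, and (6) gives δs².

(c) For θ₀ = s/2 we have

$$\mathrm{LP}(\theta_0)\ \ge\sum_{q:\ J(q,T^*)\ge\theta_0}W(q)\,J(q,T^*)^2\ \ge\ s^2-\theta_0^2=\tfrac34 s^2 .$$

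So θ₀ · LP(θ₀)² ≥ 9s⁵/32 ≥ s⁵/4. The algorithm does not know s. It tries the at most n|𝒱| values θ = |q|/|q ∪ F|, which include 1, and uses the one maximizing θ · LP(θ)². The least candidate that is at least θ₀ defines the same small names as θ₀, so the chosen value is at least as good as θ₀. ∎

### 3.3 General Algorithm

Some platforms allow an item to be listed in more than one branch. Natural names, such as two product types, may also share a few items. We now allow such overlaps in the benchmark, while the output still places each item in a single branch.

An *overlapping named tree* is a rooted tree of names with root U and singleton leaves. Each internal category is the union of its children, which are strict subsets of it and may intersect. Let b_i be the number of leaves equal to {i}. The *overlap* of the tree is

$$\beta=\sum_q \frac{W(q)}{|q|}\sum_{i\in q}(b_i-1),$$

the average number of extra branches of an item drawn from a random input set.

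**Theorem 3.5.** *Given an input, a vocabulary and δ, a randomized algorithm constructs in polynomial time a category tree T with the following guarantee. If an overlapping named tree of overlap β ≤ δ²s/2 covers weight s at Jaccard threshold δ, then*

$$E[J(T)]\ \ge\ \delta\,(\delta^2s-2\beta)^2 .$$

*Proof.* Take θ = δ. We keep (1), and replace (2) by constraints on new variables y_i(F,G), defined for i ∈ G ⊊ F:

$$0\le y_i(F,G)\le x(F,G),\qquad \sum_{G:\ i\in G\subsetneq F}y_i(F,G)=x(F)\quad\text{for }|F|\ge2,\ i\in F. \tag{7}$$

Let D_i be the sum of x(F,G) − y_i(F,G) over all pairs with i ∈ G ⊊ F. Let D_q be the average of D_i over i ∈ q. We maximize Σ_q W(q)(V_q(x) − 2D_q).

*Value of the benchmark.* Let x count the occurrences of each name and of each parent–child pair in the benchmark tree. For every internal node and each item i in it, choose one child containing i, and let y_i count these choices. Then (1) and (7) hold.

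The nodes containing i form a subtree with b_i leaves. The quantity D_i sums, over the internal nodes of this subtree, the number of children minus one. Hence D_i = b_i − 1. As before, V_q ≥ δ² for every covered set. The linear program therefore has value at least δ²s − 2β.

*Rounding.* For each pair (F,G), cut the interval (0, x(F,G)] at the points y_i(F,G). Each piece becomes an option with head G, whose mass is the length of the piece. It admits the items i ∈ G for which the piece lies in (0, y_i(F,G)]. By (7), these options satisfy (4), and we run steps 2 and 3 of Algorithm 2 with them. The proofs of Lemmas 3.3 and 3.4 used only (4) and the fact that admitted items belong to the head, so both lemmas still hold.

*Analysis.* The right-hand side of (5) is now the total weight of the paths that end at their first small name, where this name contains i and j. Such a path is missing from p_ij(U) only if some option on it fails to admit both items.

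Group the missing paths by the last such option o, which is taken at some name F. The paths leading to F have total weight x(F). The continuations from G(o) have total weight p_ij(G(o)) ≤ 1. The group of o thus has weight at most x(F)ρ(o) = x(o).

The options whose heads contain i and j, but which do not admit both, have total mass at most D_i + D_j. So p_ij(U) is at least the right-hand side of (5) minus D_i + D_j. Averaging over pairs gives P_q ≥ V_q(x) − 2D_q. In particular, the linear program is bounded by 1. At its optimum, Σ_q W(q)P_q ≥ δ²s − 2β ≥ 0. The theorem follows from Lemma 3.4 and convexity. ∎

**Conservative updates.** In the settings of Theorems 3.1 and 3.2, we can require that all the categories of an existing tree T₀ be preserved exactly. Add these categories to 𝒱. Remove every name that intersects one of them without either containing the other. Finally, set x(F,G) = 0 whenever G ⊊ C ⊊ F for some C ∈ T₀.

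Every path from U to {i} then visits each C ∈ T₀ that contains i. Above C, every name that meets C contains all of it. Both algorithms therefore output C intact, and their guarantees hold relative to the named trees that contain T₀.

## 4 RELATED WORK

OCT was introduced in [2, 8]; see also [9]. These works prove polynomial inapproximability bounds and give heuristics based on independent sets and on clustering. Their worst-case guarantee concerns the Exact variant, and its ratio grows with the average number of conflicts per input set. Theorem 3.1 has no such dependence, at the price of awarding partial credit for partial recall. The reduction in Theorem 2.1 builds on the connection to independent sets used there. Scoring a hierarchy by the best match for each reference set goes back at least to Larsen and Aone [14].

Several ideas here have counterparts in phylogenetics. Choosing one parent for each set in a containment graph is the branching formulation of Hujdurović et al. [10], who use it for a different objective. Bryant and Steel [4] optimize over bounded-degree trees whose splits come from a given list, using dynamic programming. That approach does not extend to unbounded degree, where partitioning a single category into non-singleton names is already an exact cover problem. Constant-factor approximations are known for minimizing disagreements in hierarchical correlation clustering [1, 6]. Those results bound the error, whereas ours bound the retained score and apply even when most of the weight cannot be served.

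One level of Algorithm 2 is a standard correlated sampling step. It appears as min-wise hashing [3], as the rounding of Kleinberg and Tardos [13], and in the form of exponential clocks [5], and the factor 1/(2 − a) is familiar from these works. Top-down sampling with conditional rates is used by Garg, Konjevod and Ravi [7], whose independent sampling loses a factor that grows with the instance. Lemma 3.3 shows that, when every item sees options of total rate one, the correlated steps compose with no dependence on the depth.

## 5 CONCLUSION

A good named tree, once it exists, can be replaced in polynomial time by a tree whose Jaccard score depends only on how good the named tree was. For the Exact variant, the whole optimum is recovered in this sense. Some loss of recall is necessary unless P = NP.

The main open problem is to remove the vocabulary. Taking 𝒱 to be all nonempty subsets of U shows that the bounds of Theorem 3.2 hold against arbitrary trees, but the linear program then has exponential size. We do not know whether a polynomial-time algorithm can guarantee a Jaccard score f(s) > 0 whenever an arbitrary tree has Jaccard score s. It would also be interesting to determine the best exponents in Theorem 3.2.
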